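# The Conversion Degree Required for Lexicographic Fairness in WDM Optical Cross-connects

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how much wavelength conversion a cross-connect needs in order to be as lexicographically fair as one with full conversion. In our setting $n$ sessions share an output fiber of $\Lambda$ wavelengths. Each session lights its channels in an order fixed in advance, and the designer chooses these orders. For interval converters the least sufficient conversion degree is $\Theta(n\log(\Lambda/n))$, provided $n\ge3$ and $\Lambda/n$ exceeds an absolute constant $c_0$. More generally, matching the $k$ smallest allocations of a full-conversion fiber with $\sigma$ fewer wavelengths takes degree $\Theta(k\log Q)$, where $Q=\Lambda/(n+\sigma)$. This holds whenever $3\le k\le n$ and $Q\ge c_0(n/k)^2$. For $k\le2$, degree 9 always suffices. The logarithm disappears under arbitrary conversion rules: for all sufficiently large $n$ and all $\Lambda\ge n^2$, the least degree that reproduces full conversion is exactly $\lceil n/2\rceil$.

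## I. INTRODUCTION

An optical cross-connect (OXC) in a wavelength division multiplexing (WDM) network places incoming channels on the wavelengths of an outgoing fiber. A limited range converter can move a channel to only a few of these wavelengths, and their number is the conversion degree. In the common designs the reachable wavelengths are consecutive. The channels of one subscriber form a session, and sessions compete for the fiber.

Mohanty and Bhuyan [1] proposed lexicographic optimality (LEX), and a worst-case fair refinement (W-LEX), as the criteria for this competition. Under full conversion a round-robin pass solves LEX. Under limited conversion they obtain the optimum from a min-cost flow. Their optimum is relative to the given request graph, and it can be far less fair than the round-robin allocation. No scheduler can improve on it, so any further gain must come from the request graph itself. We determine how small the degree can be if the gap to full conversion is to vanish.

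Previous research on limited conversion treats throughput-optimal scheduling [2], nonblocking switch fabrics [3] and wavelength assignment along routes [4]. For a single stage of conversion, the closest result is the concentrator bound of Nakamura and Masson [5]. Suppose each of $n$ sessions may light any subset of its $\Lambda$ channels. To serve every set of $\Lambda$ requests, each outgoing wavelength must be reachable from all but $\Lambda-1$ channels. The degree therefore exceeds $(1-1/n)\Lambda$.

That bound makes no use of sessions. A subscriber cares about the number of channels it receives, so the carrier can prescribe which channel it lights first, which second, and so on. Such a *wavelength plan* needs no communication between sessions, and a session never retunes a transmitter when its demand changes. We assume that sessions follow a plan. As in [1], channels have equal weight and we consider one output fiber.

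**Our Contributions.** We show that a suitable plan reduces the degree of interval converters from linear to logarithmic in $\Lambda$ (Theorem 4.2). Our main result is a matching lower bound over all plans (Theorem 4.5). In the parameter range of Corollary 4.6, the two bounds determine the cost of the first $k\ge3$ entries of the LEX vector, and the saving from spare wavelengths, up to a constant factor. The first two entries need only constant degree (Fact 3.3). For arbitrary conversion rules we find the exact degree, $\lceil n/2\rceil$, when $n$ is large and $\Lambda\ge n^2$ (Theorem 5.5). The thresholds in Corollary 4.6 and Theorem 5.5 are large, so these two statements are asymptotic.

## II. BACKGROUND, MODEL AND DEFINITIONS

Our bounds for interval converters draw on discrepancy theory. The first $N$ terms of the van der Corput sequence [6] give every interval its proportional share of points up to $O(\log N)$, and Schmidt [7] proved that this order is optimal. Lemma 4.3 adapts to short arcs a recursion due to Liardet [8] and Tijdeman and Wagner [9]; see also Larcher [10]. The doubling step in Lemma 4.4 goes back to Hyers [11].

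These discrepancy results concern one sequence that is required to be uniform. A plan carries no such requirement, and for two sessions the best plan is very far from uniform. We have to show that fairness forces uniformity when $k\ge3$. We also have to make the errors of many sessions add up on one interval while the total demand stays at capacity.

Plans are related to stacks that share a memory. Knuth [12] discusses two stacks growing from opposite ends and the difficulty of adding a third. Li, Liang, Yu and Zhou [13] match several resizable arrays to one memory with few relocations. Our cost is instead the number of locations available to each element.

### A. OXC model and wavelength plans

The outgoing wavelengths are $0,\dots,\Lambda-1$. For a vector $x$ of nonnegative integers, $|x|$ is the sum of its entries and $\hat x$ is its rearrangement in ascending order.

*Definition 2.1:* (Plan) A plan gives each session $i\in\{1,\dots,n\}$ a list of channels $(i,1),\dots,(i,\Lambda)$. Each channel has a nonempty *range* of outgoing wavelengths. The *degree* $K$ is the size of the largest range. A session with demand $R_i\le\Lambda$ lights its first $R_i$ channels. The request graph joins every lit channel to its range, and an allocation is a matching in this graph. A demand vector is *servable* if some matching covers all lit channels.

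*Definition 2.2:* (Interval plan) In an interval plan every range consists of cyclically consecutive wavelengths. A special case is a *symmetric plan of reach $d$*, in which a channel arriving on wavelength $\lambda$ has range $\{\lambda-d,\dots,\lambda+d\}\cap\{0,\dots,\Lambda-1\}$. Its degree is at most $2d+1$.

Interval plans include both the ordered interval and the circular symmetrical converters of [1]. In Section IV the lower bound holds for all interval plans, and the upper bound uses a symmetric plan.

### B. Fairness to a given depth

An allocation that gives $y_i$ channels to session $i$ solves LEX if $\hat y$ is lexicographically largest. We call this $\hat y$ the LEX vector. Fix a number $\sigma$ of spare wavelengths with $0\le\sigma<\Lambda$, and put
$$M=\Lambda-\sigma,\qquad Q=\frac{\Lambda}{n+\sigma}.$$

*Definition 2.3:* ($k$-fairness) A plan is $k$-fair if, for every demand vector, the first $k$ entries of its LEX vector are lexicographically at least those obtained under full conversion on $M$ wavelengths.

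For $\sigma=0$ this says that the $k$ smallest allocations equal those of full conversion.

*Example:* Take $\Lambda=4$, $\sigma=0$ and no conversion. Session 1 lights $0,1,2,3$ in this order, and session 2 lights $3,2,1,0$. These two sessions collide only when their total demand exceeds 4, so they need no converters. Now add a session whose first channel is on wavelength 1. For demands $(2,1,1)$ the LEX vector is $(1,1,1)$, whereas full conversion gives $(1,1,2)$. The plan is not 3-fair.

## III. FAIRNESS AS A MATCHING CONDITION ON REQUEST GRAPHS

Call a vector *$k$-flat* if at most $k-1$ of its entries are smaller than its maximum.

*Lemma 3.1:* A plan is $k$-fair if and only if every $k$-flat vector $x$ with $|x|\le M$ is servable.

*Proof:* Let the plan be $k$-fair and let such an $x$ be the demand. Full conversion serves all of $x$. A LEX allocation $y$ of the plan satisfies $\hat y\le\hat x$ entrywise, so $k$-fairness forces equality in the first $k$ entries. For $j\ge k$ we then have $\hat y_j\ge\hat y_k=\hat x_k=\hat x_j$. Hence $y=x$.

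Conversely, let $z$ be a full-conversion LEX allocation for some demand, and put $x_i=\min(z_i,\hat z_k)$. Then $x$ is $k$-flat and $|x|\le M$, so $x$ is servable. Its channels are lit under the given demand, and $\hat x$ agrees with $\hat z$ in the first $k$ entries. ■

Every vector is $n$-flat. Thus an $n$-fair plan with $\sigma=0$ has the same feasible allocation vectors as full conversion, and it reproduces W-LEX as well.

*Lemma 3.2:* Consider a symmetric plan of reach $d$ and a demand $x$ with $|x|\le\Lambda$. If at most $|I|+d$ lit channels arrive on each interval $I$ of wavelengths, then $x$ is servable.

*Proof:* We check Hall's condition for a set $X$ of lit channels. It holds if their ranges cover the whole band. Otherwise each maximal interval $C$ in the union of the ranges has an end that is not an edge of the band. The channels of $X$ whose ranges lie in $C$ arrive at distance at least $d$ from that end. They therefore arrive on an interval of $|C|-d$ wavelengths, and there are at most $|C|$ of them. Summing over $C$ gives the condition. ■

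To describe a symmetric plan we give each channel a *position* $p\in[0,1)$ and let it arrive on wavelength $\lfloor\Lambda p\rfloor$. A *grid* of $c$ points in a band is a set of $c$ points whose spacing is $1/c$ of the width. A half-open interval covering a fraction $y$ of the band contains $cy$ grid points, up to an error of at most 1.

*Fact 3.3:* For all $n\ge2$ and all $\Lambda$, there is a 1-fair plan of degree 1 and a 2-fair symmetric plan of degree at most 9.

*Proof:* We may take $\sigma=0$. Write $\Lambda=nq+e$ with $0\le e<n$. For 1-fairness, start each session on $q$ private wavelengths.

For 2-fairness, put $c_1=n-1-e$ and $c_u=n-1$ for $u\ge2$. Let $U\ge0$ be largest with $c_1+\dots+c_U\le q$, and then reset $c_{U+1}=q-(c_1+\dots+c_U)$. Cut the band into sub-bands $1,\dots,U$ of widths $W_u=(n-1)(c_u+1)$, followed by a remainder numbered $U+1$. Every sub-band $u$ has width at least $nc_u$.

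In sub-band $u$, deal a grid of $nc_u$ *ordinary* channels cyclically to the sessions. If $u\le U$, also deal a grid of $n$ *extra* channels. A session lists its $q$ ordinary channels from sub-band $U+1$ down to 1, and then its extra channels from sub-band 1 up to $U$. The rest of its list is arbitrary.

A 2-flat vector of total at most $\Lambda$ has $n-1$ entries equal to some $t$ and one entry $r\le t$. If $t\le q$, only ordinary channels are lit. If $t=q+v$ with $v\ge1$, then $0\le r\le q+e-(n-1)v$. It follows that $v\le U$ and that the session with demand $r$ lights nothing in sub-bands $1,\dots,v$.

In each of these sub-bands the lit channels are two grids, of $nc_u$ and $n$ points, with two grids of $c_u$ points and one point removed. Their number is $W_u$. The other sub-bands contain only ordinary lit channels. Lemma 3.2 with $d=4$ therefore applies inside every sub-band. ■

## IV. DISCREPANCY APPROACH FOR INTERVAL CONVERTERS

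Regard positions as points of the circle $\mathbb R/\mathbb Z$. For a half-open arc $I$ of length $y$, define
$$D_i(R)=\#\{r\le R:\ \text{the position of }(i,r)\text{ lies in }I\}-Ry .$$
For a set $A$ of sessions write $D_A(R)=\sum_{i\in A}D_i(R)$.

### A. A plan of logarithmic degree

*Construction:* For $r=\sum_j b_j2^j$ with binary digits $b_j$, let $v_r=\sum_j b_j2^{-j-1}$. This is the van der Corput sequence. Let $\nu$ be the largest odd integer not exceeding $n$. Give channel $(i,r)$ the position $v_{r-1}+i/\nu \pmod 1$.

The positions depend on neither $k$ nor $\sigma$. The positions of one session lie on a grid of fewer than $2\Lambda$ points, so two input fibers per session suffice. One suffices when $\Lambda$ is a power of two.

Put $\phi(z)=2+\log_2(1+2z)$.

*Lemma 4.1:* For every arc of length $y\in(0,1]$,
$$|D_i(R)|\le\phi(Ry),\qquad |D_{\{1,\dots,\nu\}}(R)|\le\phi\big(R\min(1,\nu y)\big).$$

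*Proof:* The first bound is the case $\nu=1$ of the second, after a rotation. Split $\{0,\dots,R-1\}$ into aligned dyadic blocks, one for each nonzero binary digit of $R$. A block of size $2^a$ is mapped by $v$ to a grid of $2^a$ points. As $\nu$ is odd, the $\nu$ shifts of this grid form a grid of $\nu2^a$ points, which contributes an error of at most 1.

Let $b\ge0$ be least with $\nu2^by\ge1$. At most $\log_2(1+2R\min(1,\nu y))$ blocks have size $2^b$ or more. If $b>0$, the smaller blocks lie in one aligned block of size $2^b$, and $\nu2^by<2$. Their actual count and their proportional share then both lie in $[0,2]$. ■

*Theorem 4.2:* For all $1\le k\le n$ and $0\le\sigma<\Lambda$, the symmetric plan above is $k$-fair with reach
$$d=\big\lceil(2k+1)\big(4+\log_2(1+4Q)\big)\big\rceil .$$

*Proof:* Let $x$ be $k$-flat with maximum $t$ and $|x|\le M$. An interval of $\Lambda y$ wavelengths corresponds to an arc of length $y$. We first show that
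$$\sum_iD_i(x_i)\le 2k\,\phi(2\Lambda y/n)+\phi\big(2\Lambda\min(1/n,y)\big).\tag{1}$$
If $k>n/2$, Lemma 4.1 and concavity bound the left side by $n\phi(\Lambda y/n)$. If $k\le n/2$, then $t\le2\Lambda/n$, and we apply Lemma 4.1 to
$$\sum_iD_i(x_i)=D_{\{1,\dots,\nu\}}(t)+\sum_{i>\nu}D_i(t)+\sum_{i:\,x_i<t}\big(D_i(x_i)-D_i(t)\big).$$
The last two sums involve at most $2k-1$ single-session terms. This proves (1).

Since $\Lambda=Q(n+\sigma)$, the two arguments of $\phi$ in (1) are at most $2Q(1+\sigma y/k)$ and $2Q(1+\sigma y)$. For $z\ge0$,
$$\phi\big(2Q(1+z)\big)\le\phi(2Q)+\log_2(1+z)\le\phi(2Q)+2+z/3 .$$
So the right side of (1) is at most $d+\sigma y$. At most $My+d+\sigma y=\Lambda y+d$ lit channels arrive on the interval. Lemmas 3.2 and 3.1 complete the proof. ■

### B. A lower bound for every interval plan

In an arbitrary interval plan, define the position of a channel to be the first wavelength of its range divided by $\Lambda$. We test the plan on a random arc $I=[\xi,\xi+y)$. Here $\xi$ is uniform on the circle and $y$ is independent and uniform on $[0,h]$, for a parameter $0<h\le1$. Each $D_i(R)$ is now a random variable of mean zero. We write $\|Z\|=\mathbb E|Z|$.

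The first lemma shows that a single session overloads a typical arc at some demand.

*Lemma 4.3:* For every session $i$ and every integer $1\le q\le\Lambda$,
$$\mathbb E\max_{0\le R\le q}D_i(R)\ge\tfrac1{96}\lfloor\log_3(qh)\rfloor .$$

*Proof:* Let $G_{a,w}=\max_{a\le R\le a+w}D_i(R)$, so that $\mathbb EG_{a,w}\ge0$. Suppose $w\ge1/(3h)$ and $a+3w\le q$. Put $H=G_{a+2w,w}-G_{a,w}$ and $\eta=1/(6w)\le h/2$.

Fix $y\le h-\eta$. With probability at least $1/2$ over $\xi$, the arc $J=[\xi+y,\xi+y+\eta)$ contains none of the positions of channels $a+1,\dots,a+3w$. In that case, adding $J$ to $I$ changes $D_i(R)$ by $c-R\eta$ for all $R\in[a,a+3w]$, with $c$ independent of $R$. The change in $G_{a+2w,w}$ is then at most $c-(a+2w)\eta$, and the change in $G_{a,w}$ is at least $c-(a+w)\eta$. So $H$ drops by at least $w\eta=1/6$. Consequently
$$\mathbb E_\xi|H(\xi,y)|+\mathbb E_\xi|H(\xi,y+\eta)|\ge\tfrac1{12}.$$
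Integrating over $y\in[0,h-\eta]$ gives $2h\|H\|\ge h/24$, that is, $\|H\|\ge1/48$.

The maximum of two numbers is their mean plus half their distance. Hence
$$\mathbb EG_{a,3w}\ge\tfrac12\big(\mathbb EG_{a,w}+\mathbb EG_{a+2w,w}\big)+\tfrac1{96}.$$
Start from $w_0=\lceil1/(3h)\rceil\le1/h$. By induction, $\mathbb EG_{a,3^jw_0}\ge j/96$ whenever $a+3^jw_0\le q$. Take $a=0$ and $j=\lfloor\log_3(qh)\rfloor$. If this $j$ is negative, the lemma is trivial. ■

From now on let $3\le k\le n$ and $Q\ge2$, and let the plan be $k$-fair with degree $K$. Set
$$g=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad q=\Big\lfloor\frac Mn\Big\rfloor,\qquad h=\frac g{n+\sigma},\qquad \beta=K+g .$$
Then $g\ge k/4$. Also $Q\ge2$ gives $M\ge\Lambda/2+n$, so $q\ge\Lambda/(2n)\ge1$ and $qh\ge kQ/(8n)$.

Call $x$ *tight* if it is $k$-flat and $M-n\le|x|\le M$. Channels with positions in $I$ can reach at most $\Lambda y+K$ wavelengths in all. A tight $x$ is servable by Lemma 3.1, so on every test arc
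$$\sum_iD_i(x_i)\le K+(\Lambda-|x|)y\le\beta .\tag{2}$$
The left side has mean zero, so its norm is twice the mean of its positive part. Therefore
$$\Big\|\sum_iD_i(x_i)\Big\|\le2\beta .\tag{3}$$

For integers $0\le z\le2q$ define
$$t(z)=\Big\lfloor\frac{M-gz}{n-2g}\Big\rfloor\ge q .$$
Given disjoint sets $A,B$ of $g$ sessions each, let $T(z)=\sum_{i\notin A\cup B}D_i(t(z))$. The next lemma shows that fairness forces each of these three groups to be nearly uniform on its own.

*Lemma 4.4:* For all such $A,B$, all $0\le r\le q$ and all $0\le z\le2q$,
$$\|D_A(r)\|\le12\beta,\qquad\|T(z)\|\le18\beta .$$

*Proof:* Let $0\le r,s\le q$. Give demand $r$ to each session of $A$, demand $s$ to each session of $B$, and demand $t(r+s)$ to the others. At most $2g\le k-1$ entries are below the maximum, and rounding loses less than $n-2g$ from the total $M$. The vector is therefore tight, and (3) gives
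$$\|D_A(r)+D_B(s)+T(r+s)\|\le2\beta .\tag{4}$$
Comparing (4) at $(r,0)$ and $(0,r)$ yields
$$\|D_A(r)-D_B(r)\|\le4\beta .\tag{5}$$

The constant vector $(q,\dots,q)$ is tight, so $Z=\sum_iD_i(q)$ has $\|Z\|\le2\beta$. Keep $A$ fixed and average (5) at $r=q$ over all choices of $B$. This gives
$$\Big\|D_A(q)-\frac g{n-g}\big(Z-D_A(q)\big)\Big\|\le4\beta .$$
Hence $n\|D_A(q)\|\le4\beta(n-g)+2\beta g$, and so $\|D_A(q)\|\le4\beta$. The same holds for $B$.

Let $\mu=\max_{0\le r\le q}\|D_A(r)\|$. Compare (4) at $(r,r)$ with (4) at $(2r,0)$ if $2r\le q$, and with (4) at $(2r-q,q)$ otherwise. In both cases $\|D_A(r)+D_B(r)\|\le\mu+8\beta$. Together with (5) this gives $2\mu\le\mu+12\beta$, which is the first bound.

Finally, (4) at $(z,0)$ or at $(z-q,q)$ gives $\|T(z)\|\le2\beta+12\beta+4\beta$. ■

We now let every session of $A$ choose its worst demand for the arc, and use the other two groups to fill the fiber.

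*Theorem 4.5:* Let $3\le k\le n$ and $Q\ge2$. Every $k$-fair interval plan has degree
$$K\ \ge\ \Big\lfloor\frac{k-1}2\Big\rfloor\left(\frac1{4704}\Big\lfloor\log_3\frac{kQ}{8n}\Big\rfloor-1\right).$$

*Proof:* Fix $A$, $B$ and a test arc. For $i\in A$ let $R_i\in\{0,\dots,q\}$ maximize $D_i$, and put $r=\lceil\sum_{i\in A}R_i/g\rceil\le q$. For any $0\le s\le q$, give demands $R_i$ on $A$, demand $s$ on $B$, and demand $t(r+s)$ elsewhere. The two roundings lose less than $g+(n-2g)$ from the total $M$, so this vector is tight. By (2),
$$\sum_{i\in A}D_i(R_i)\le\beta+|D_B(s)|+|T(r+s)| .$$
The number $r$ depends on the arc. Averaging over $s$ gives a bound that no longer involves it:
$$\sum_{i\in A}\max_{0\le R\le q}D_i(R)\le\beta+\frac1{q+1}\sum_{s=0}^q|D_B(s)|+\frac1{q+1}\sum_{z=0}^{2q}|T(z)| .$$
Take expectations. By Lemma 4.4 the right side is at most $\beta+12\beta+36\beta=49(K+g)$. By Lemma 4.3 the left side is at least $\frac g{96}\lfloor\log_3(kQ/(8n))\rfloor$. Since $49\cdot96=4704$, the theorem follows. ■

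*Corollary 4.6:* There is an absolute constant $c_0$ with the following property. If $3\le k\le n$ and $Q\ge c_0(n/k)^2$, the least degree of a $k$-fair interval plan is $\Theta(k\log Q)$, with absolute implied constants. In particular, for $n\ge3$ and $\Lambda\ge c_0n$, reproducing the whole LEX vector of full conversion takes degree $\Theta(n\log(\Lambda/n))$.

*Proof:* For $c_0\ge64$ we have $kQ/(8n)\ge\sqrt Q$. Take $c_0$ large and apply Theorems 4.2 and 4.5. ■

The lower bound tolerates small losses. If each tight vector need only be served up to $\Delta$ rejected channels, then (2) and Theorem 4.5 hold with $K+\Delta$ in place of $K$. For $k=n$ and large $Q$, a constant loss per session thus leaves the order of the degree unchanged.

## V. OPTIMAL DEGREE FOR ARBITRARY CONVERSION RULES

In this section $\sigma=0$, $k=n$, and ranges are arbitrary sets. Such a plan is realized by giving each session its own input fiber and its own conversion rule.

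### A. The lower bound

We adapt the counting argument of [5] to plans.

*Lemma 5.1:* If $\Lambda\ge n^2$, every $n$-fair plan has degree $K\ge\lceil n/2\rceil$.

*Proof:* Let $a_i(\lambda)$ be the length of the longest initial part of the list of session $i$ whose ranges all avoid $\lambda$. Then $\sum_ia_i(\lambda)\le\Lambda-1$, since otherwise some demand of total $\Lambda$ could not use $\lambda$.

The first $a+1$ channels of a session reach at most $K(a+1)$ wavelengths. So the $j$-th smallest value of $a_i$ is at least $j/K-1$. Averaging over $\lambda$ gives
$$n\Big(\frac{\Lambda+1}{2K}-1\Big)\le\Lambda-1 .$$
Thus $2K\ge n(\Lambda+1)/(\Lambda+n-1)>n-1$. ■

### B. A plan that attains the bound

The idea is to pair the sessions and let each pair sweep the band from opposite ends. This guarantees every wavelength one lit neighbor. We then arrange that wavelengths with few lit neighbors never compete with one another.

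*Construction:* Let $m=\lceil n/2\rceil$, $\Lambda\ge m^2$ and $\ell=\lceil\Lambda/m\rceil$. We build a plan for $2m$ sessions and discard one if $n$ is odd. A *partition* will mean a division of the wavelengths into $\ell$ blocks of size $m$ or $m-1$. One exists because $0\le m\ell-\Lambda<m\le\ell$.

Each list consists of $m$ rounds of $\ell$ channels, truncated to length $\Lambda$. The ranges in a round are the blocks of a partition. Sessions $2j-1$ and $2j$ use the same partition $P_j$ in their first rounds, in opposite orders. Every later round of every session has a partition of its own.

Blocks of different partitions are regarded as distinct. There are at most $2m^2$ partitions and at most $4m\Lambda$ blocks, and each block is the range of at most two channels. It remains to choose the partitions and the orders of $P_1,\dots,P_m$. Put $\theta=1/1000$ and $\gamma=4^{-1000}$.

*Lemma 5.2:* For all sufficiently large $m$ and all $\Lambda\ge m^2$, the partitions can be chosen so that:

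1) for $1\le w\le\gamma\Lambda$, any $w$ wavelengths have fewer than $\theta mw$ incidences with any $w$ blocks;
2) for $1\le u\le(1-\gamma)\Lambda$, no set of $u$ wavelengths contains $\lceil u/2\rceil$ blocks;
3) any two wavelengths lie in different blocks in at least $m/2$ of $P_1,\dots,P_m$.

*Proof:* Fill the slots of the blocks of each partition by an independent uniform permutation of the wavelengths. Any $s$ given slots are all filled from a given set of $w$ wavelengths with probability at most $(w/\Lambda)^s$.

For 1), take a union bound over the wavelengths, the blocks and a subset of their at most $mw$ slots. The failure probability at size $w$ is at most
$$\binom\Lambda w\binom{4m\Lambda}w2^{mw}\Big(\frac w\Lambda\Big)^{\theta mw}\le\big(4e^2m\,\gamma^{-2}\,2^{-m}\big)^w .$$
For 2), the failure probability at size $u$ is at most
$$\binom\Lambda u\binom{4m\Lambda}u\Big(\frac u\Lambda\Big)^{(m-1)u/2}\le\big(4e^2m\,(1-\gamma)^{(m-5)/2}\big)^u .$$
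Two given wavelengths share a block of $P_j$ with probability at most $m/\Lambda\le\Lambda^{-1/2}$. So 3) fails with probability at most $2^m\Lambda^{2-m/4}$. The sum of all these bounds tends to zero as $m$ grows, uniformly in $\Lambda\ge m^2$. ■

Fix such partitions. Call two distinct wavelengths *close* if some wavelength, possibly one of the two, shares a block with each of them. A wavelength shares blocks with at most $2m^3$ wavelengths, so it is close to at most $4m^6$.

*Lemma 5.3:* For all sufficiently large $m$, the blocks of $P_1,\dots,P_m$ can be ordered with the following property. For any two close wavelengths there are at least $m/20$ indices $j$ such that their blocks are at least $\ell/3$ places apart in $P_j$.

*Proof:* Group the blocks of each $P_j$ into triples, completing the last triple with placeholders. Independently for each triple, send its members to three tiers by a uniform bijection. List the first tier, then the second, then the third. The second tier has at least $\lfloor\ell/3\rfloor$ real blocks, so blocks in the first and third tiers are at least $\ell/3$ places apart.

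Two distinct blocks land in opposite outer tiers with probability at least $2/9$, independently for different $j$. By Lemma 5.2(3), a given close pair has at least $m/9$ such indices in expectation. By Hoeffding's inequality, it has fewer than $m/20$ with probability at most $p=e^{-m/200}$.

This bad event is determined by at most $2m$ triples, and each triple involves at most $3m$ wavelengths. It is therefore mutually independent of all but at most $b=24m^8$ other bad events. The Lovász Local Lemma [14] states that all bad events can be avoided when $ep(b+1)\le1$, which holds for large $m$. ■

Fix these orders and a demand $x$ with $|x|=\Lambda$. Call a wavelength *weak* if it lies in the ranges of at most $m/300$ lit channels.

*Lemma 5.4:* Every wavelength lies in the range of a lit channel, and no two weak wavelengths are close.

*Proof:* Let $z_j=x_{2j-1}+x_{2j}$, and call pair $j$ *full* if $z_j\ge\ell$. A full pair lights every block of $P_j$. Each of its completed rounds also covers the band. It therefore covers every wavelength at least
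$$c_j=\max\big(1,\ \lfloor x_{2j-1}/\ell\rfloor+\lfloor x_{2j}/\ell\rfloor\big)$$
times, and $z_j<(c_j+2)\ell\le3c_j\ell$. Some pair is full because $\sum_jz_j=\Lambda$. This proves the first claim.

Suppose $\lambda$ and $\lambda'$ are weak and close. The sum of $c_j$ over full pairs is at most $m/300$, so the full pairs have total demand at most $m\ell/100$.

Among the indices supplied by Lemma 5.3, at least $m/20-2m/300=13m/300$ belong to pairs with no lit channel reaching $\lambda$ or $\lambda'$. For such a pair let $a<a'$ be the places of the two blocks in $P_j$. Then $x_{2j-1}\le a-1$ and $x_{2j}\le\ell-a'$, so $z_j\le\ell-1-\ell/3$. Every other pair that is not full has $z_j\le\ell-1$. Summing,
$$\Lambda\le\frac{m\ell}{100}+m(\ell-1)-\frac{13m\ell}{900}<m(\ell-1)<\Lambda ,$$
a contradiction. ■

*Theorem 5.5:* There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $\Lambda\ge n^2$, the least degree of an $n$-fair plan with $\sigma=0$ is exactly $\lceil n/2\rceil$.

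*Proof:* Lemma 5.1 gives the lower bound, and the plan above has degree $m$. By Lemma 3.1 it suffices to serve every demand of total exactly $\Lambda$, since smaller demands can be increased to that total. The request graph then has $\Lambda$ vertices on each side. We verify Hall's condition for a set $W$ of wavelengths.

Suppose $|W|\ge\gamma\Lambda$, and let $u=\Lambda-|W|$. Each block is the range of at most two channels. By Lemma 5.2(2), at most $u$ lit channels have ranges that avoid $W$. The remaining lit channels, at least $|W|$ of them, are neighbors of $W$.

Now suppose $|W|<\gamma\Lambda$. Reserve one lit neighbor for each weak wavelength. By Lemma 5.4 these channels exist and are distinct. Moreover no wavelength lies in the ranges of two of them, since the two weak wavelengths would then be close.

Let $W'$ be the set of members of $W$ that are not weak, and put $w=|W'|$. Each member of $W'$ has more than $m/300-1$ unreserved lit neighbors. If $W'$ had fewer than $w$ unreserved lit neighbors, their blocks would have at least
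$$\tfrac12w\,(m/300-1)\ge\theta mw$$
incidences with $W'$, for $m\ge750$. This contradicts Lemma 5.2(1). So $W'$ has at least $w$ unreserved neighbors. Together with the channels reserved for $W\setminus W'$, they give $W$ at least $|W|$ neighbors. ■

## VI. CONCLUSIONS AND FUTURE WORK

When sessions light their channels in planned orders, limited conversion can reproduce the LEX and W-LEX allocations of full conversion. For a large number $n$ of sessions and $\Lambda\ge n^2$, the degree needed is exactly $\lceil n/2\rceil$ under arbitrary conversion rules. Restricting the converters to intervals multiplies it by $\Theta(\log(\Lambda/n))$. For fixed $n\ge3$, this dependence on $\Lambda$ begins at the third entry of the LEX vector.

Several questions remain open. The constants in Theorems 4.2 and 4.5 are far apart, and closing that gap would matter for practical fiber sizes. The plan of Theorem 5.5 is not explicit, and we do not know the optimal degree for small $n$. It would also be useful to find the optimal degree of $k$-fair plans with arbitrary ranges when $k<n$.

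## REFERENCES

[1] S. R. Mohanty and L. N. Bhuyan. Lexicographic fairness in WDM optical cross-connects. *IEEE Infocom*, 2007.

[2] Z. Zhang and Y. Yang. Optimal scheduling algorithms in WDM optical interconnects with limited range wavelength conversion capability. *IEEE Transactions on Parallel and Distributed Systems*, 15(11):1012–1026, 2004.

[3] X. Qin and Y. Yang. Nonblocking WDM switching networks with full and limited wavelength conversion. *IEEE Transactions on Communications*, 50(12):2032–2041, 2002.

[4] R. Ramaswami and G. Sasaki. Multiwavelength optical networks with limited wavelength conversion. *IEEE/ACM Transactions on Networking*, 6(6):744–754, 1998.

[5] S. Nakamura and G. M. Masson. Lower bounds on crosspoints in concentrators. *IEEE Transactions on Computers*, C-31(12), 1982.

[6] J. G. van der Corput. Verteilungsfunktionen. *Proceedings of the Koninklijke Akademie van Wetenschappen te Amsterdam*, 38, 1935.

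[7] W. M. Schmidt. Irregularities of distribution VII. *Acta Arithmetica*, 21:45–50, 1972.

[8] P. Liardet. Discrépance sur le cercle. *Primaths I*, Univ. Marseille, pages 7–11, 1979.

[9] R. Tijdeman and G. Wagner. A sequence has almost nowhere small discrepancy. *Monatshefte für Mathematik*, 90:315–329, 1980.

[10] G. Larcher. On the star discrepancy of sequences in the unit interval. arXiv:1407.2094, 2014.

[11] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

[12] D. E. Knuth. *The Art of Computer Programming*, Volume 1, Section 2.2.2. Addison-Wesley, third edition, 1997.

[13] T. Li, J. Liang, H. Yu, and R. Zhou. Dynamic dictionary with subconstant wasted bits per key. arXiv:2310.20536, 2023.

[14] N. Alon and J. H. Spencer. *The Probabilistic Method*, Chapter 5. Wiley, fourth edition, 2016.
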